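\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Universal Approximation Using Finitely Many Operating Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many different operating points a Shuffled Linear Model
(SLM) with $n$ inputs needs for universal approximation, if the points are
reused with newly drawn widths. With one width per local model, no finite
number is enough for $n\ge2$. With a separate width for each input, as in
Takagi-Sugeno fuzzy models, the smallest number is proved to be exactly
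$\lceil 2^n/(n+1)\rceil$, and random points attain it. An Extreme Learning
Machine with the same nodes needs exactly $2^n$. For local polynomial models of
any fixed degree the number is determined asymptotically, and the upper bound
holds for every set of points with distinct coordinates. On the unit cube, the
number of random points at which the worst-case error starts to fall is shown
to be of order $(4/3)^n/(1+n/3)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A common way to model a nonlinear function is to select operating points,
attach a simple model to each, and blend these models with weights that decay
away from the points. In the Shuffled Linear Model (SLM) of
Bliek~\cite{bliek}, the simple models are linear and the weights are Gaussians
with random centres and widths, so that training reduces to linear regression.
With constant local models one recovers the Extreme Learning Machine
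(ELM)~\cite{huang}. A count of parameters led Bliek to conclude that, for $n$
inputs, one local linear model does the work of $n+1$ ELM nodes.

Every new local model in a SLM receives a new operating point as well as a new
width. The classical approximation theorems for Radial Basis Function (RBF)
networks~\cite{park} and fuzzy systems~\cite{wang} also use an unlimited supply
of centres. It is natural to ask whether this is necessary. Can a fixed finite
set of operating points serve for all targets and all accuracies, if only the
widths continue to be drawn? If so, how many points are needed, and does the
factor $n+1$ survive? Counting parameters does not settle this, because each
point now carries infinitely many.

The known results on restricted centres concern radial weights and constant
local models. Agranovsky and Quinto~\cite{aq} described the sets of centres that
give density in the plane, answering a question of Lin and Pinkus. In any
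dimension, an algebraic set of codimension two is too small;
see~\cite[Sec.~4]{agr}. In particular, finitely many centres are never enough
for $n\ge2$. Ismayilova and Ismayilov~\cite{ism} study the special compact sets
on which they are.

The situation changes if each input has its own width. This is the usual form of
a Takagi-Sugeno model (TSM)~\cite{ts} with Gaussian membership
functions~\cite{hunt}, and the TSM is one of the interpretations of the SLM given
in~\cite{bliek}. It is proved here that the smallest number of operating points
is then
\[
 2^n\ \text{ for the ELM},\qquad
 \left\lceil \frac{2^n}{n+1}\right\rceil\ \text{ for the SLM}.
\]
To the author's knowledge, neither these numbers nor their finiteness have
appeared before. The proof turns density into a rank condition on a finite
matrix. For random points, this rank is supplied by a theorem of Catalisano,
Geramita and Gimigliano on secant varieties~\cite{cgg}. A separate argument shows
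that nearly the same number suffices for \emph{every} placement with distinct
coordinates, and also covers local models of higher degree. A third argument
treats the unit cube, where the base $2$ is replaced by $4/3$.

Section~\ref{sec:sum} recalls the SLM, and Section~\ref{sec:model} defines the
version with fixed operating points. The theorems and the resulting algorithm
are in Section~\ref{sec:approx}. They are interpreted in Section~\ref{sec:int}
and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{SLM summary}\label{sec:sum}

Outputs can be approximated one at a time, so only scalar outputs are
considered. For $x\in\R^n$, a SLM with $h$ local models computes
\begin{equation}\label{eq:slm}
 SLM(x)=\sum_{i=1}^h e^{-b_i\|x-a_i\|^2}(\alpha_i x+\beta_i).
\end{equation}
The operating points $a_i\in\R^n$ and the width parameters $b_i>0$ are random
and are not trained. The coefficients $\alpha_i,\beta_i$ are found by least
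squares. Universal approximation is understood in~\cite{bliek} as convergence
in $L^2(\R^n)$, with probability one, as $h\to\infty$.

Each weight in (\ref{eq:slm}) is a product of $n$ univariate Gaussians. These
are the membership functions of a fuzzy rule, with the restriction that all $n$
have the same width.

\section{Proposed model}\label{sec:model}

The model studied here drops that restriction and fixes the operating points.
For $a\in\R^n$ and $b\in(0,\infty)^n$, let
\[
 g_{a,b}(x)=\prod_{k=1}^n e^{-b_k(x_k-a_k)^2}.
\]
Throughout, $A=\{a_1,\dots,a_M\}\subset\R^n$ is finite, $a_{jk}$ is coordinate
$k$ of $a_j$, and $\nu$ is a probability distribution on $(0,\infty)$ without
atoms.

\begin{definition}\label{def:model}
An \emph{anchored SLM} of degree $q$ on $A$ is a function
\[
 \sum_{i=1}^h g_{c_i,b_i}(x)\,p_i(x),
\]
where $c_1,c_2,\dots$ runs through $A$ cyclically, all entries of the vectors
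$b_i$ are drawn independently from $\nu$, and the $p_i$ are free polynomials of
degree at most $q$. The terms are called \emph{rules}.
\end{definition}

Degree $q=1$ is the SLM case and degree $q=0$ is the ELM case.

\begin{definition}
The set $A$ is \emph{$q$-universal} if, with probability one, the anchored SLMs
of degree $q$ on $A$, taken over all $h$, are dense in $L^2(\R^n)$. The smallest
size of a $q$-universal set is denoted by $M_q(n)$.
\end{definition}

By Lemma~\ref{lem:rank} below, this does not depend on $\nu$, and is equivalent
to uniform approximation on all compact sets.

\begin{definition}
The set $A$ has \emph{distinct coordinates} if $a_{jk}\ne a_{j'k}$ for all $k$
and all $j\ne j'$.
\end{definition}

Some further notation is needed. Let $U(a)$ be the linear span of all functions
$p\,g_{a,b}$ with $\deg p\le q$ and $b\in(0,\infty)^n$, and let
$U_A=U(a_1)+\dots+U(a_M)$. Put
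\[
 V(n,q)=\sum_{i=0}^q\binom ni .
\]
For $\sigma\in\{\pm1\}^n$, the coordinatewise product with a vector $\xi$ is
written $\sigma\xi$. For $S\subseteq\{1,\dots,n\}$, put
$\xi^S=\prod_{k\in S}\xi_k$, and define $\sigma^S$ in the same way.

\section{Approximation capabilities and proposed algorithm}\label{sec:approx}

It is first shown that separate widths are necessary. Three lemmas follow.
Lemma~\ref{lem:widths} removes the randomness of the widths,
Lemma~\ref{lem:rank} gives the rank condition, and Lemma~\ref{lem:split} verifies
it for sets with distinct coordinates. They lead to the main theorem. The section
ends with the unit cube and with the algorithm.

\subsection{One width per local model}

The first theorem extends the known negative result for $q=0$ to every degree.

\begin{thm}\label{thm:radial}
Let $n\ge2$. For every finite $A$ and every $q$, some nonzero
$\phi\in C_c^\infty(\R^n)$ is orthogonal to all functions
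$p(x)e^{-b\|x-a\|^2}$ with $a\in A$, $b>0$ and $\deg p\le q$.
\end{thm}

\begin{proof}
Consider an operator $D=\sum_{s+t\le k}c_{st}(x)\partial_1^s\partial_2^t$. For
$a\in A$ and a monomial $p$ of degree at most $q$, the expression
$e^{b\|x-a\|^2}D(p\,e^{-b\|x-a\|^2})$ is a polynomial in $b$ of degree at most
$k$. Setting all its coefficients to zero, for all $a$ and $p$, gives
$M\binom{n+q}{q}(k+1)$ homogeneous linear equations over the field $\R(x)$ in the
$\binom{k+2}{2}$ unknowns $c_{st}$. For large $k$ there is a nonzero solution,
which becomes polynomial after clearing denominators. The formal adjoint $D^*$ is
then nonzero, so $\phi=D^*\psi\ne0$ for some $\psi\in C_c^\infty$. Integration
by parts gives the orthogonality.
\end{proof}

\subsection{Necessary lemmas}

In this subsection, $\mu$ denotes either a complex measure with compact support,
or $\phi\,dx$ with $\phi\in L^2(\R^n)$. It \emph{annihilates} $u$ if
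$\int u\,d\mu=0$. Its Fourier transform is
$\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$.

\begin{lemma}\label{lem:widths}
With probability one, the anchored SLMs on $A$ have the same closure as $U_A$ in
$L^2(\R^n)$, and also in $C(X)$ and $L^2(X)$ for every compact $X$.
\end{lemma}

\begin{proof}
Let $B$ be the support of $\nu$ in $(0,\infty)$. It has no isolated points. With
probability one, the width vectors used at each $a\in A$ are dense in $B^n$.
Suppose that this holds and that $\mu$ annihilates all anchored SLMs. For
$\deg p\le q$, the function $b\mapsto\int p\,g_{a,b}\,d\mu$ is holomorphic where
all $b_k$ have positive real part, and it vanishes on $B^n$. By the identity
theorem, applied to one variable at a time, it vanishes identically. So $\mu$
annihilates $U_A$, and the Hahn--Banach theorem gives the result.
\end{proof}

Define the $MV(n,q)\times2^n$ matrix $T_A(\xi)$ by
\begin{equation}\label{eq:T}
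 T_A(\xi)_{(j,S),\sigma}=\sigma^S e^{\,i\,a_j\cdot\sigma\xi},
 \qquad 1\le j\le M,\quad |S|\le q,\quad \sigma\in\{\pm1\}^n .
\end{equation}
Its minors are entire functions of $\xi$. Its largest rank over $\xi\in\C^n$,
called the \emph{generic rank}, is therefore attained at almost every real
$\xi$.

\begin{lemma}\label{lem:rank}
If $T_A$ has generic rank $2^n$, then $U_A$ is dense in $L^2(\R^n)$ and in
$C(X)$ for every compact $X$. Otherwise some nonzero real
$\phi\in C_c^\infty(\R^n)$ is orthogonal to $U_A$, and both properties fail.
\end{lemma}

\begin{proof}
Differentiating $\int p\,g_{a,b}\,d\mu$ with respect to $b_k$ multiplies $p$ by
$-(x_k-a_k)^2$. Hence $\mu$ annihilates $U(a)$ if and only if it annihilates
$(x-a)^Sg_{a,b}$ for all $b$ and all $|S|\le q$. Write this function as a Fourier
integral and fold the $2^n$ orthants onto the positive one. For a constant
$C\neq0$ that depends on $b$ and $S$, this gives
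\[
 \int (x-a)^Sg_{a,b}\,d\mu
 =C\int_{(0,\infty)^n}\xi^S e^{-\sum_k\xi_k^2/(4b_k)}
   \sum_\sigma\sigma^Se^{\,i\,a\cdot\sigma\xi}\hat\mu(\sigma\xi)\,d\xi .
\]
The right side is a Laplace transform in the variables $\xi_k^2$. It vanishes for
all $b$ exactly when the inner sum vanishes almost everywhere. So $\mu$
annihilates $U_A$ if and only if
\begin{equation}\label{eq:kernel}
 T_A(\xi)\,\big(\hat\mu(\sigma\xi)\big)_\sigma=0
 \quad\text{for almost every }\xi\in(0,\infty)^n .
\end{equation}
If the generic rank is $2^n$, this forces $\hat\mu=0$ almost everywhere, so
$\mu=0$. Density follows from the Hahn--Banach theorem.

Now let the generic rank be $R<2^n$. Choose an $R\times R$ minor that is not
identically zero, and one further column. Cramer's rule gives a vector
$v(\xi)\not\equiv0$ with $T_A(\xi)v(\xi)=0$ for all $\xi$, whose nonzero entries
are signed minors. Each entry is thus a finite linear combination of exponentials
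$e^{i\lambda\cdot\xi}$ with $\lambda\in\R^n$.

Choose $\xi_0\in(0,\infty)^n$ with $v(\xi_0)\ne0$. Since different exponentials
are linearly independent, there is a complex $\psi\in C_c^\infty$ with
$\hat\psi(\xi_0)=1$ and $\hat\psi(\tau\xi_0)=0$ for all sign vectors
$\tau\neq(1,\dots,1)$. Define $\phi$ by
\[
 \hat\phi(\xi)=\sum_{\tau}v_\tau(\tau\xi)\,\hat\psi(\tau\xi).
\]
Then $\phi$ is a finite combination of translated and reflected copies of
$\psi$, so $\phi\in C_c^\infty$. Changing the summation index gives
$\hat\phi(\sigma\xi)=\sum_\tau v_{\sigma\tau}(\tau\xi)\hat\psi(\tau\xi)$. In
particular $\hat\phi(\sigma\xi_0)=v_\sigma(\xi_0)$, so $\phi\ne0$. Moreover,
\[
 \sum_\sigma\sigma^Se^{\,i\,a_j\cdot\sigma\xi}\hat\phi(\sigma\xi)
 =\sum_\tau\tau^S\hat\psi(\tau\xi)\,\big(T_A(\tau\xi)v(\tau\xi)\big)_{(j,S)}=0 .
\]
By (\ref{eq:kernel}), $\phi$ is orthogonal to $U_A$. So are its real and
imaginary parts, and one of them is nonzero.
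\end{proof}

The next proof splits the matrix into two blocks by a limit. This idea comes from
the study of secant varieties, in particular from the induction of Abo, Ottaviani
and Peterson~\cite{aop} and the tropical method of Draisma~\cite{draisma}. In
those works the points can be moved freely. Here they are given, and only the $n$
entries of $\xi$ can be varied.

\begin{lemma}\label{lem:split}
Let $A$ have distinct coordinates. Suppose that, for some integer $0\le r\le n$,
\begin{equation}\label{eq:enough}
 M\,V(n-r,q)\ \ge\ 2^n\,(1+q\,2^{-r}).
\end{equation}
Then $T_A$ has generic rank $2^n$.
\end{lemma}

\begin{proof}
For $0\le d\le n$, a \emph{pattern of level $d$} is a list
$\F=(\F_1,\dots,\F_M)$. Each $\F_j$ is a possibly empty family of subsets of
$\{k:r<k\le d\}$ that is closed under taking subsets and whose members have at
most $q$ elements. Put $|\F|=\sum_j|\F_j|$. For $\eta\in\R^d$, let $T_\F(\eta)$
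be the matrix with entries
\[
 \sigma^S\exp\Big(\sum_{k\le d}\sigma_ka_{jk}\eta_k\Big),
\]
with rows $(j,S)$ for $S\in\F_j$, and columns $\sigma\in\{\pm1\}^d$. Define
\[
 J_d=V\big(\max(d-1-r,0),\,q\big),\qquad w_0=1,\qquad w_d=2w_{d-1}+J_d-1 .
\]
It is claimed that $T_\F(\eta)$ has rank $2^d$ for almost every $\eta$ whenever
$|\F|\ge w_d$. By analyticity, it is enough to find one such $\eta$. For $d=0$
the matrix is a nonempty column of ones. Let $d\ge1$ and assume the claim for
$d-1$.

\emph{Dividing the rows.} Number the points so that $a_{1d}>\dots>a_{Md}$, and
put
\[
 \F_j^0=\{S\in\F_j:d\notin S\},\qquad
 \F_j^1=\{S\setminus\{d\}:d\in S\in\F_j\}.
\]
Then $\F_j^1\subseteq\F_j^0$ and $|\F_j^0|\le J_d$. For $0\le t\le M$, consider
the following two patterns of level $d-1$:
\[
 \F^+(t)=(\F_1^0,\dots,\F_t^0,\F_{t+1}^1,\dots,\F_M^1),\quad
 \F^-(t)=(\F_1^1,\dots,\F_t^1,\F_{t+1}^0,\dots,\F_M^0).
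\]
Their sizes add up to $|\F|$. The size of $\F^+(t)$ grows with $t$ in steps of at
most $J_d$. Both $\F^+(M)$ and $\F^-(0)$ have size at least
$|\F|/2\ge w_{d-1}$.

Let $t$ be the smallest index with $|\F^+(t)|\ge w_{d-1}$. If $t=0$, then
$|\F^-(t)|\ge w_{d-1}$, as just noted. If $t>0$, then
$|\F^+(t)|\le w_{d-1}-1+J_d$, and the definition of $w_d$ again gives
$|\F^-(t)|\ge w_{d-1}$. By induction, there is an $\eta'\in\R^{d-1}$ at which
$T_{\F^+(t)}$ and $T_{\F^-(t)}$ both have rank $2^{d-1}$.

\emph{Taking the limit.} Choose $c$ such that $\delta_j=a_{jd}-c$ is positive for
$j\le t$ and negative for $j>t$. In $T_\F(\eta',s)$, multiply column $\sigma$ by
$e^{-\sigma_dcs}$, and list the columns with $\sigma_d=1$ first. Let $y_{j,S}$ be
the row of level $d-1$ with index $(j,S)$, evaluated at $\eta'$. The rows of the
rescaled matrix are
\begin{align*}
 &(e^{\delta_js}y_{j,S},\ \phantom{-}e^{-\delta_js}y_{j,S}),\qquad S\in\F_j^0,\\
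 &(e^{\delta_js}y_{j,S},\ -e^{-\delta_js}y_{j,S}),\qquad S\in\F_j^1 .
\end{align*}
For $S\in\F_j^1$ both rows occur, and they can be replaced by $(y_{j,S},0)$ and
$(0,y_{j,S})$ without changing the rank. For $S\in\F_j^0\setminus\F_j^1$, divide
the row by $e^{|\delta_j|s}$. As $s\to\infty$, it tends to $(y_{j,S},0)$ if
$j\le t$, and to $(0,y_{j,S})$ if $j>t$.

Up to the order of its rows, the limit is block diagonal with blocks
$T_{\F^+(t)}(\eta')$ and $T_{\F^-(t)}(\eta')$. It has rank $2^d$, and hence so
has $T_\F(\eta',s)$ for large $s$. This proves the claim.

\emph{Counting.} Since $\sum_{l\ge0}\binom li2^{-l}=2$ for every $i\geq0$,
\[
 \frac{w_n}{2^n}=1+\sum_{d=1}^n\frac{J_d-1}{2^d}
 \le1+\sum_{i=1}^q\sum_{l\ge0}\binom li2^{-(l+r+1)}=1+q\,2^{-r}.
\]
Let every $\F_j$ consist of all subsets of $\{r+1,\dots,n\}$ with at most $q$
elements. By (\ref{eq:enough}), $|\F|=MV(n-r,q)\ge w_n$. The rows of $T_\F(\eta)$
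are rows of $T_A(-i\eta)$, so the claim proves the lemma.
\end{proof}

\subsection{The number of operating points}

The main theorem uses one result from algebraic geometry. Identify $\C^{2^n}$
with $\C^2\otimes\dots\otimes\C^2$. The \emph{tangent space} at a nonzero product
$u_1\otimes\dots\otimes u_n$ is the span of the products that differ from it in
at most one factor. By Terracini's lemma, \cite[Thm.~4.1]{cgg} states the
following:
\begin{quote}
The tangent spaces at $M$ generic products span a space of dimension
$\min(M(n+1),2^n)$, except when $(n,M)=(4,3)$.
\end{quote}
Generic means outside a proper algebraic subset. The cases $n\le2$ are
elementary.

\begin{thm}\label{thm:main}
Let $A\subset\R^n$ consist of $M$ points.
\begin{enumerate}
\item[(i)] If $M<2^n/V(n,q)$, then $A$ is not $q$-universal.
\item[(ii)] If $A$ has distinct coordinates and (\ref{eq:enough}) holds for some
 $r$, then $A$ is $q$-universal.
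\item[(iii)] If $M\ge2^n/(n+1)$ and the points are drawn independently from a
 distribution with a density, then $A$ is $1$-universal with probability one.
\end{enumerate}
In particular, for every $n\geq1$,
\[
 M_0(n)=2^n,\qquad M_1(n)=\left\lceil\frac{2^n}{n+1}\right\rceil .
\]
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:widths} and~\ref{lem:rank}, $A$ is $q$-universal exactly when
$T_A$ has generic rank $2^n$. In case (i) the matrix has fewer than $2^n$ rows.
Case (ii) is Lemma~\ref{lem:split}.

For (iii), put $z_{jk}=e^{ia_{jk}\xi_k}$. Row $(j,S)$ of $T_A(\xi)$ is the
product
\begin{equation}\label{eq:tensor}
 \bigotimes_{k=1}^n\big(z_{jk},\ \pm z_{jk}^{-1}\big),
\end{equation}
with the minus sign exactly for $k\in S$. The vectors $(z,z^{-1})$ and
$(z,-z^{-1})$ form a basis of $\C^2$. So for $q=1$, the $n+1$ rows belonging to
$a_j$ span the tangent space at row $(j,\emptyset)$.

Take $\xi=(1,\dots,1)$ and let the $a_{jk}$ range over $\C$. Up to scaling, row
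$(j,\emptyset)$ then ranges over all products without zero entries. The
exceptional pair does not satisfy $M(n+1)\ge2^n$. By the quoted theorem, some
$2^n\times2^n$ minor is therefore a nonzero entire function of the $a_{jk}$. Its
real zeros have Lebesgue measure zero, which proves (iii).

The value of $M_1(n)$ follows from (i) and (iii). The value of $M_0(n)$ follows
from (i) and (ii), because (\ref{eq:enough}) reads $M\ge2^n$ when $q=0$.
\end{proof}

\begin{cor}\label{cor:all}
A set of $M$ points with distinct coordinates is $q$-universal if
$M\ge(q+1)2^n/V(n,q)$. If $q\lceil\log_2n\rceil<n$, it is also sufficient that
\[
 M\ \ge\ \frac{n+q}{n-q\lceil\log_2n\rceil}\cdot\frac{2^n}{V(n,q)} .
\]
Hence $M_q(n)=(1+o(1))\,2^n/V(n,q)$ as $n\to\infty$, whenever $q=o(n/\log n)$.
\end{cor}

\begin{proof}
The first statement is (\ref{eq:enough}) with $r=0$. By symmetry, each index lies
in at most a fraction $q/n$ of the sets $S$ with $|S|\le q$. Therefore
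$V(n-r,q)\ge(1-rq/n)V(n,q)$, and $r=\lceil\log_2n\rceil$ gives the second
statement. The last one follows by comparison with Theorem~\ref{thm:main}(i).
\end{proof}

For generic points, a theorem of Blomenhofer and
Casarotti~\cite[Thm.~3.4]{bc} can be used in place of Lemma~\ref{lem:split}. It
gives the bound $2^n/V(n,q)+V(n,q)$, which is sharper for fixed $q\geq 2$ and
large $n$, but it does not apply to a prescribed set.

\subsection{Random operating points in the unit cube}

On a fixed bounded domain, fewer points can be enough. On $Q=[0,1]^n$ a single
point in a corner suffices, by the Stone--Weierstrass theorem. A SLM does not
choose its points, however, so the relevant question concerns random ones.

Let $e_A(f)$ be the distance from $f$ to $U_A$ in $L^2(Q)$. By
Lemma~\ref{lem:widths}, this is the error that remains when the number of rules
tends to infinity. Put
\[
 \rho=\sum_{i=0}^q\binom ni\Big(\frac14\Big)^i\Big(\frac34\Big)^{n-i}.
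\]
Thus $\rho=(3/4)^n$ for the ELM and $\rho=(3/4)^n(1+n/3)$ for the SLM.

\begin{thm}\label{thm:cube}
If $a_1,\dots,a_M$ are independent and uniformly distributed in $Q$, then
\[
 1-M\rho\ \le\ \sup_{\|f\|_{L^2(Q)}=1}\E\,e_A(f)^2\ \le\ (1-\rho)^M .
\]
\end{thm}

The proof of the upper bound follows the analysis of random projections by
Strohmer and Vershynin~\cite{sv}. The lower bound uses F{\o}lner's device of
averaging over large finite parts of a group.

\begin{proof}
\emph{Upper bound.} For $c\in[0,1]$, define an orthogonal projection $O_c$ on
$L^2[0,1]$ by
\[
 O_cf(t)=\begin{cases}\frac12\big(f(t)-f(2c-t)\big)&\text{if }2c-t\in[0,1],\\
 0&\text{otherwise.}\end{cases}
\]
The range of $I-O_c$ consists of the functions of $|t-c|$. By the
Stone--Weierstrass theorem, this is the closed span of the $e^{-b(t-c)^2}$ with
$b>0$. Likewise, the closed span of the $(t-c)e^{-b(t-c)^2}$ contains all
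restrictions of functions that are odd about $c$, and hence the range of $O_c$.

Let $P_{a,S}$ act as $O_{a_k}$ in the variables $k\in S$ and as $I-O_{a_k}$ in
the other variables. These projections are mutually orthogonal. So
$P_a=\sum_{|S|\le q}P_{a,S}$ is an orthogonal projection, and its range lies in
the closure of $U(a)$.

For uniform $c$, integrating over $t/2\le c\le(1+t)/2$ gives
\[
 \E\,O_cf=\frac14\Big(f-\int_0^1f\Big).
\]
Thus $\E O_c$ is $0$ on constants and $1/4$ on functions of mean zero. Split each
factor of $L^2(Q)=\bigotimes_kL^2[0,1]$ into these two subspaces. The coordinates
of $a$ are independent. On a summand with $d$ factors of mean zero, $\E P_a$ is
therefore multiplication by the probability that a binomial variable with
parameters $(d,1/4)$ is at most $q$. This is smallest for $d=n$, so
$\E P_a\ge\rho I$.

Put $f_0=f$ and $f_j=(I-P_{a_j})f_{j-1}$. Then $f-f_M$ lies in the closure of
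$U_A$, so $e_A(f)\le\|f_M\|$. Since $a_j$ is independent of $f_{j-1}$, we have
$\E\|f_j\|^2\le(1-\rho)\E\|f_{j-1}\|^2$. The upper bound follows.

\emph{Lower bound.} Given $a\in Q$, call coordinate $k$ of $x\in Q$ \emph{short}
if $x_k$ lies in the shorter of the intervals $[0,a_k)$ and $(a_k,1]$. Ties have
probability zero. Let $Q(a)$ be the set of points with at most $q$ short
coordinates. The shorter interval has expected length $1/4$, so $Q(a)$ has
expected volume $\rho$.

The \emph{mirror class} of $x$ about $a$ consists of the points of $Q$ obtained
by replacing some of the $x_k$ by $2a_k-x_k$. In each coordinate it has either
one value, which is not short, or two values, of which exactly one is short.
Every $g_{a,b}$ is constant on the class. On it, each $u\in U(a)$ is therefore a
multilinear polynomial of degree at most $q$ in the indicators of the short
coordinates. The coefficients of such a polynomial can be found, in order of
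degree, from its values at the points with at most $q$ ones. So $u$ is determined
on the class by its values on the part of the class in $Q(a)$.

Let $G_L$ be the set of pairs $\gamma=(\sigma,l)$, where $\sigma\in\{\pm1\}^n$
and $l$ is an integer $M\times n$ matrix with $|l_{jk}|\le L$. Thus
$|G_L|=2^n(2L+1)^{Mn}$. Each $\gamma$ defines a volume-preserving map of $\R^n$,
\[
 (\gamma y)_k=\sigma_ky_k+2\sum_jl_{jk}a_{jk}.
\]
For almost every $(A,y)$ the points $\gamma y$ are all different. With
$X_y=\{\gamma y:\gamma\in G_L\}\cap Q$, it follows that, for measurable $w\ge0$,
\begin{equation}\label{eq:average}
 \int_{\R^n}\sum_{x\in X_y}w(x)\,dy=|G_L|\int_Qw .
\end{equation}

Let $\Pi_y$ be the orthogonal projection of $\R^{X_y}$ onto the orthogonal
complement of the restrictions of $U_A$ to $X_y$. It is measurable in $(A,y)$,
since rational widths already span these restrictions. The mirror class of a
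point of $X_y$ about $a_j$ lies in $\{\gamma y:\gamma\in G_{L+1}\}$. By the
description of $U(a_j)$ on mirror classes,
\[
 \tr\Pi_y\ \ge\ |X_y|-\sum_{j=1}^M\#\{\gamma\in G_{L+1}:\gamma y\in Q(a_j)\}.
\]
Integrating over $y$ and averaging over $A$ gives
\begin{equation}\label{eq:trace}
 \E\int\tr\Pi_y\,dy\ \ge\ |G_L|-M\rho\,|G_{L+1}| .
\end{equation}
For continuous $f$ and $u\in U_A$, apply (\ref{eq:average}) to $w=(f-u)^2$. Since
$\Pi_yu=0$, taking the infimum over $u$ gives
\begin{equation}\label{eq:error}
 |G_L|\,e_A(f)^2\ \ge\ \int\|\Pi_yf\|^2\,dy .
\end{equation}

Now let $f(x)=\sqrt2\cos(t\,\omega\cdot x+\theta)$. Here $\omega$ is standard
normal in $\R^n$, $\theta$ is uniform in $[0,2\pi]$, and $\omega,\theta,A$ are
independent. The mean of $f(x)f(x')$ is $e^{-t^2\|x-x'\|^2/2}$. Hence the mean of
$\|f\|^2$ is $1$, and for fixed $(A,y)$ the mean of $\|\Pi_yf\|^2$ tends to
$\tr\Pi_y$ as $t\to\infty$.

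Average (\ref{eq:error}) over $f$ and $A$, and let $t\to\infty$. By Fatou's lemma
and (\ref{eq:trace}), the supremum in the theorem is at least
$1-M\rho\,|G_{L+1}|/|G_L|$. The lower bound follows as $L\to\infty$.
\end{proof}

No smoothness of the target is assumed. An expected relative squared error of at
most $\varepsilon$ is reached for every target once
$M\ge\rho^{-1}\ln(1/\varepsilon)$. It is missed for some target if
$M<\rho^{-1}(1-\varepsilon)$.

\subsection{Proposed algorithm}

Theorem~\ref{thm:main} changes only the sampling step of the algorithm
in~\cite{bliek}.
\begin{enumerate}
\item Draw $\lceil2^n/(n+1)\rceil$ operating points from a distribution with a
 density, and keep them for all targets.
\item Assign the $h$ rules to these points in turn, and draw $n$ widths from
 $\nu$ for each rule.
\item Fit the $h$ local linear models by least squares.
\item If more accuracy is required, add rules at the same points and fit again.
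\end{enumerate}
The theorem concerns the best fit within this model class. It does not bound the
number of samples needed to find that fit.

\section{Interpretation of the results}\label{sec:int}

\subsection{ELM interpretation}

With respect to an operating point, a function splits into $2^n$ parts, each even
or odd in each input. Varying the widths of ELM nodes produces the part that is
even in all inputs. Linear models add the $n$ parts that are odd in exactly one
input. Theorem~\ref{thm:main} shows that, for random points, these shares of
$(n+1)/2^n$ fill the whole space as soon as they add up to one. The factor $n+1$
of~\cite{bliek} thus holds for operating points, exactly up to rounding. On the
cube, Theorem~\ref{thm:cube} replaces it by $1+n/3$.

\subsection{TSM interpretation}

The output of a fuzzy model is often divided by the total weight
$W_h=\sum_{i\le h}g_{c_i,b_i}$. This does not change the answer.

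\begin{cor}
The set $A$ is $q$-universal if and only if, with probability one, the best
uniform error of the normalised model tends to zero as $h\to\infty$, for every
continuous target on every compact set.
\end{cor}

\begin{proof}
Apply the strong law of large numbers in $C(X)$ to an increasing sequence of
balls $X$. With probability one, $W_h/h$ converges uniformly on compact sets to a
positive continuous function $W$.

Suppose that $A$ is $q$-universal, and approximate $fW$ by an anchored SLM $u$.
For all large $h$, the function $hu/W_h$ is a normalised model with $h$ rules. It
converges to $u/W$, which approximates $f$.

Otherwise, take $\phi$ from Lemma~\ref{lem:rank}. Every normalised model $u_h$
satisfies $\int\phi\,u_hW_h/h=0$. If $u_h\to\phi$ uniformly on the support of
$\phi$, then $\int\phi^2W=0$, a contradiction.
\end{proof}

Rule bases are also often built from two values per input, such as ``low'' and
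``high''. The operating points are then binary words, and the rank condition can
be solved completely. The link between codes and tangent spaces used here is due
to Catalisano, Geramita and Gimigliano~\cite{cgg02}.

\begin{cor}\label{cor:code}
Let $A\subseteq\prod_k\{s_k,s_k'\}$, where $s_k\ne s_k'$. Then $A$ is
$q$-universal if and only if every point of this grid differs from some point of
$A$ in at most $q$ coordinates.
\end{cor}

\begin{proof}
For almost every $\xi$, the vectors $(e^{is_k\xi_k},e^{-is_k\xi_k})$ and
$(e^{is'_k\xi_k},e^{-is'_k\xi_k})$ form a basis of $\C^2$ for each $k$. Their
products form a basis of $\C^{2^n}$, indexed by the grid. By (\ref{eq:tensor}),
the rows belonging to $a_j$ have the same span as the basis vectors whose index
differs from $a_j$ in at most $q$ places. Now apply Lemma~\ref{lem:rank}.
\end{proof}

Such a set is called a covering code. For $q=1$ and $n=2^t-1$, the Hamming code
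gives an explicit set of the optimal size. For $n=5,6,8$, the smallest covering
codes of radius one have $7$, $12$ and $32$ words~\cite{codes}. In these
dimensions $6$, $10$ and $29$ random points suffice, so random placement is
strictly better than every placement on a two-valued grid.

\subsection{Local model interpretation}

In system identification, operating points are often restricted to a curve, such
as a branch of equilibria. Theorem~\ref{thm:main}(iii) then does not apply.
Corollary~\ref{cor:all} does apply if each coordinate is strictly monotone along
the curve. For local linear models, this restriction increases the required number
of points by a factor of at most $1+O(\log n/n)$, even if the curve is a short
line segment.

\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates the formulas of Theorems~\ref{thm:main}
and~\ref{thm:cube}.

\begin{table}[htb]
\centering
\caption{Minimal number of operating points on $\R^n$, and the scale $1/\rho$ on
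the unit cube.}
\label{tab}
\begin{tabular}{|l|r|r|r|r|r|r|}
\hline
Inputs $n$ & 2 & 3 & 4 & 8 & 10 & 20\\ \hline
ELM on $\R^n$ & 4 & 8 & 16 & 256 & 1024 & 1048576\\
SLM on $\R^n$ & 2 & 2 & 4 & 29 & 94 & 49933\\ \hline
ELM on the cube & 1.8 & 2.4 & 3.2 & 10.0 & 17.8 & 315.3\\
SLM on the cube & 1.1 & 1.2 & 1.4 & 2.7 & 4.1 & 41.1\\ \hline
\end{tabular}
\end{table}

For $n\le3$, Corollary~\ref{cor:code} shows that any two points that differ in
every coordinate are $1$-universal. The one-step map of the Van der Pol
oscillator was modelled in~\cite{bliek} with $100$ operating points. Given enough
rules with separate widths, two points approximate it to any accuracy on any
compact set.

Distinct coordinates alone do not give the exact count of
Theorem~\ref{thm:main}(iii). Let $n=8$ and $q=1$, and take the $29=M_1(8)$ points
$j\cdot(1,\dots,1)$ with $|j|\le14$. The vectors with $v_{-\sigma}=v_\sigma$ form
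a space of dimension $128$. On this space, the rows of $T_A$ belonging to $a$ and
to $-a$ agree up to sign, and only one row belonging to the origin is nonzero. This
leaves at most $14\cdot9+1=127$ conditions, so the set is not $1$-universal.

\section{Conclusions}\label{sec:concl}

A SLM with a separate width for each input does not need to keep drawing
operating points. Exactly $\lceil2^n/(n+1)\rceil$ points are needed for universal
approximation, against $2^n$ for the ELM, and no deliberate placement improves on
a random one. Asymptotically the same number suffices for every placement with
distinct coordinates. On the unit cube, the worst-case error with random points is
governed by the smaller number $(4/3)^n/(1+n/3)$.

The number of rules still grows with the required accuracy. Neither its growth nor
the conditioning of the regression was estimated here. The exact value of $M_q(n)$
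for general $q\ge2$ is also left open. So is the question of whether
$(4/3)^{n+o(n)}$ random points make the error on the cube exactly zero.

\begin{thebibliography}{99}

\bibitem{bliek} L.~Bliek, Universal approximation using shuffled linear models,
arXiv:1308.6498 (2013).

\bibitem{huang} G.-B.~Huang, Q.-Y.~Zhu, C.-K.~Siew, Extreme learning machine:
theory and applications, Neurocomputing 70 (2006) 489--501.

\bibitem{park} J.~Park, I.~W.~Sandberg, Approximation and radial-basis-function
networks, Neural Computation 5 (1993) 305--316.

\bibitem{wang} L.-X.~Wang, J.~M.~Mendel, Fuzzy basis functions, universal
approximation, and orthogonal least-squares learning, IEEE Trans. Neural Networks
3 (1992) 807--814.

\bibitem{aq} M.~L.~Agranovsky, E.~T.~Quinto, Injectivity sets for the Radon
transform over circles and complete systems of radial functions, J. Funct. Anal.
139 (1996) 383--414.

\bibitem{agr} M.~L.~Agranovsky, Ruled nodal surfaces of Laplace eigenfunctions and
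injectivity sets for the spherical mean Radon transform in $\R^3$,
arXiv:1504.01250.

\bibitem{ism} A.~Ismayilova, M.~Ismayilov, On the universal approximation property
of radial basis function neural networks, arXiv:2304.02220.

\bibitem{ts} T.~Takagi, M.~Sugeno, Fuzzy identification of systems and its
applications to modeling and control, IEEE Trans. Syst. Man Cybern. 15 (1985)
116--132.

\bibitem{hunt} K.~J.~Hunt, R.~Haas, R.~Murray-Smith, Extending the functional
equivalence of radial basis function networks and fuzzy inference systems, IEEE
Trans. Neural Networks 7 (1996) 776--781.

\bibitem{cgg} M.~V.~Catalisano, A.~V.~Geramita, A.~Gimigliano, Secant varieties of
$\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for
$n\ge5$, J. Algebraic Geom. 20 (2011) 295--327; arXiv:0809.1701.

\bibitem{aop} H.~Abo, G.~Ottaviani, C.~Peterson, Induction for secant varieties of
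Segre varieties, Trans. Amer. Math. Soc. 361 (2009) 767--792.

\bibitem{draisma} J.~Draisma, A tropical approach to secant dimensions, J. Pure
Appl. Algebra 212 (2008) 349--363.

\bibitem{bc} A.~Taveira Blomenhofer, A.~Casarotti, Nondefectivity of invariant
secant varieties, arXiv:2312.12335.

\bibitem{sv} T.~Strohmer, R.~Vershynin, A randomized Kaczmarz algorithm with
exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262--278.

\bibitem{cgg02} M.~V.~Catalisano, A.~V.~Geramita, A.~Gimigliano, Ranks of tensors,
secant varieties of Segre varieties and fat points, Linear Algebra Appl. 355
(2002) 263--285.

\bibitem{codes} G.~Cohen, I.~Honkala, S.~Litsyn, A.~Lobstein, Covering Codes,
North-Holland, 1997.

\end{thebibliography}
\end{document}
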